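# Point-wise Oracle Inequalities Obstruct the Estimation of Higher Density Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** Data-driven wavelet estimators of a density derivative $f^{(d)}$ satisfy a point-wise oracle inequality, but each order $d$ has its own estimator. We ask whether the derivatives of one function can do the same. For bounded, compactly supported densities and smooth Daubechies wavelets, the answer is no. Suppose that $\tilde f^{(d)}$ satisfies the inequality with a fixed constant, except with polynomially small probability. Then, at one fixed density, $\tilde f^{(d+1)}$ is inconsistent in sup-norm and $\tilde f^{(d+2)}$ is inconsistent in every $L^p$. For smoothness $\beta$ below the limit set by the wavelet, we find how well $\tilde f^{(d+1)}$ can perform. Under a local Hölder condition with $\beta>d+1$, its best point-wise risk is an explicit power of the oracle constant. On Besov balls $B^\beta_{r,q}$ with $\beta-1/r>d+1$, its best $L^p$-rate is the slower of the usual adaptive rate and $(\ln n/n)^{1/(2p)}$. One adaptive estimator attains this rate, while its derivatives of order at most $d$ keep their usual rates. On the boundaries between zones, our upper bounds carry an extra logarithmic factor.

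**Keywords** Wavelet · Density derivative · Oracle inequality · Local Hölder condition · Besov space

**Mathematics Subject Classification** 42C40 · 62G07 · 62G20

## 1 Introduction

Locating modes or inflection points requires a density and several of its derivatives at once. Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\mathbb R$. It is then natural to look for one smooth estimator $\tilde f$ whose derivatives estimate those of $f$.

For a single order, the theory is well developed. Donoho et al. [8] obtained nearly optimal adaptive rates for $f$ on Besov spaces. Prakasa Rao [18] introduced a linear wavelet estimator of $f^{(d)}$, and Liu and Wang [16] studied the optimal $L^p$-rates for this problem.

Another approach selects the amount of smoothing at each point, and proves that the error there is comparable to the best balance of bias and noise at that point. See Lepski, Mammen and Spokoiny [15] and Goldenshluger and Lepski [10] for kernels, and Liu and Wu [17] for wavelets. Cao and Zeng [5] proved such a point-wise oracle inequality for every derivative $f^{(d)}$. Their selection rule depends on $d$, and the resulting estimators are not derivatives of one another.

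Earlier results suggest that this could be repaired. Efromovich [9] estimated a function and its derivatives sharply with one estimator. Cai [3] obtained adaptive estimators of derivatives by differentiating a block thresholding estimator, and Lepski [14, Section 5] did so with a globally selected kernel estimator. Conflicts between different risk requirements are also known [2, 4, 13]. However, we know of no earlier study of what a point-wise oracle inequality implies for the derivatives of an estimator.

This paper shows that the repair is impossible and measures the loss. Where all fine wavelet details of $f^{(d)}$ vanish, the oracle inequality demands almost parametric accuracy. The data locate a steep zero of one detail only to within about $(\ln n/n)^{1/2}$. The estimator must therefore be almost flat on an interval of that length, although its target is steep there. We call such an interval a *terrace*. We also construct an estimator which shows that terraces cause no further loss in rate for $f^{(d+1)}$, and none for lower derivatives, apart from logarithms in boundary cases.

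### 1.1 Wavelets and Function Spaces

Fix integers $d\ge0$ and $t\ge d+2$. Let $\varphi,\psi\in C^t(\mathbb R)$ be a Daubechies scaling function and wavelet, both supported in $[0,L]$. Write $\varphi_{jk}=2^{j/2}\varphi(2^j\cdot-k)$. Let $P_j$ be the projection onto the span of the $\varphi_{jk}$, and let $W_j$ be the closed span of the $\psi(2^j\cdot-k)$. We use the following standard facts [6, 11]:

* $\varphi=\sum_{l=0}^Lh_l\varphi(2\cdot-l)$ with $h_0h_L\ne0$.
* Polynomials of degree at most $t$ are reproduced by $P_j$ and are orthogonal to $\psi$.
* $P_jv\to v$ uniformly when $v$ is continuous with compact support.

We write $A\lesssim B$ if $A\le cB$ with $c$ depending only on the fixed parameters, and $A\sim B$ if also $B\lesssim A$. All statements are for large $n$. Put $\mathcal Iv(x)=\int_{-\infty}^xv$.

Let $\mathcal F$ be the set of densities $f\in C^d(\mathbb R)$ supported in $[-T,T]$ with $\|f\|_\infty\le M$. Fix intervals
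$$\Omega=[x_0-\rho,x_0+\rho],\qquad \Omega^+=[x_0-2\rho,x_0+2\rho]\subset(-T,T).$$
The local Hölder class $H^\beta(\Omega,M)$ consists of those $f\in\mathcal F$ for which
$$|f^{([\beta])}(y)-f^{([\beta])}(x)|\le M|y-x|^{\beta-[\beta]}\qquad(x,y\in\Omega^+),$$
where $[\beta]$ is the largest integer below $\beta$. For $r,q\in[1,\infty]$, the Besov class $B^\beta_{r,q}(M)$ consists of those $f\in\mathcal F$ with $\|f\|_{B^\beta_{r,q}}\le M$. The index $\beta$ always refers to $f$ itself.

Fix a $C^\infty$ density $f_0$, supported in $[-T,T]$ and equal to a constant $c_0>0$ on $\Omega^+$. We assume that $M$ is large enough for $f_0$ to lie in the class considered with $M/2$ in place of $M$.

Throughout, $g=f^{(d)}$ and
$$D_j=P_{j+1}g-P_jg=\sum_kb_{jk}\psi(2^j\cdot-k).$$
A *cell* of level $j$ is an interval $I=[i2^{-j},(i+1)2^{-j}]$. For such a cell, put $A_I=\max_{|k-i|\le2L}|b_{jk}|$.

**Lemma 1.1** *Let $d<\beta<d+t$ and $j\ge0$.*

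(i) *If $f\in H^\beta(\Omega,M)$, then $A_I\lesssim2^{-j(\beta-d)}$ for each cell of level $j$ meeting $\Omega$.*

(ii) *If $f\in B^\beta_{r,q}(M)$, then $A_I\lesssim2^{-j(\beta-d-1/r)}$ and, for $u>0$,*
$$2^{-j}\sum_IA_I^u\lesssim2^{-j[u(\beta-d)-(u/r-1)_+]}.$$

*Proof* For large $j$, the wavelets in (i) are supported in $\Omega^+$, and Taylor's formula applies. For the remaining levels, integration by parts gives $|b_{jk}|\lesssim2^{jd}M$.

In (ii), the wavelet characterization of Besov spaces [11] gives $\|(b_{jk})_k\|_{\ell^r}\lesssim2^{-j(\beta-d-1/r)}$. Only $O(2^j)$ coefficients are nonzero. Use Hölder's inequality when $u\le r$, and $\ell^r\subset\ell^u$ when $u>r$. □

### 1.2 Our Results

The linear estimator of $g$ at level $j$ is
$$\hat g_j=\sum_k\hat\alpha_{jk}\varphi_{jk},\qquad \hat\alpha_{jk}=\frac{(-1)^d}n\sum_{i=1}^n\varphi_{jk}^{(d)}(X_i).$$
It satisfies $E\hat g_j=P_jg$. As in [5], put
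$$J_n=\Big\lfloor\frac{\log_2(n/\ln n)}{2d+1}\Big\rfloor,\qquad\mathcal H=\{0,\dots,J_n\},\qquad\tau_j=\Big(\frac{\lambda2^{j(2d+1)}\ln n}n\Big)^{1/2},$$
$$B_j^*(x,f)=\max_{j'\in\mathcal H,\,j'\ge j}|P_{j'}g(x)-g(x)|,\qquad\mathfrak M(x,f)=\min_{j\in\mathcal H}\{B_j^*(x,f)+\tau_j\},$$
$$\aleph_n(x)=\max_{j\in\mathcal H}\big[|\hat g_j(x)-P_jg(x)|-\tau_j\big]_+ .$$
Cao and Zeng [5, Theorem 1.2] select a level $j_0(x)$ from the data and prove that
$$|\hat g_{j_0(x)}(x)-g(x)|\le5\mathfrak M(x,f)+5\aleph_n(x)\qquad(x\in\mathbb R).\tag{1.1}$$

Fix $a>0$ and a loss exponent $p\in[1,\infty)$, and choose $\lambda$ as in Lemma 2.1 below. Then $\aleph_n\equiv0$ with probability at least $1-n^{-a}$. So an estimator $\tilde f$ whose $d$-th derivative obeys (1.1), with $C$ in place of $5$, satisfies
$$\sup_{f\in\mathcal F}\sup_{x\in\mathbb R}P_f\big\{|\tilde f^{(d)}(x)-f^{(d)}(x)|>C\,\mathfrak M(x,f)\big\}\le\eta\tag{1.2}$$
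with $\eta=n^{-a}$. Let $\mathcal O_n(C)$ denote the set of **all** estimators with values in $C^{d+1}(\mathbb R)$ that satisfy (1.2) with $\eta=n^{-a}$. Our lower bounds hold for every $\lambda>0$.

**Theorem 1.1** *For each $C\ge1$ there are a density $f\in\mathcal F\cap C^{d+t}(\mathbb R)$ and a constant $c>0$, both independent of $n$, with the following property. Let $1\le\nu\le t$ and $1\le p\le\infty$. Then every $\tilde f\in\mathcal O_n(C)$ with values in $C^{d+\nu}(\mathbb R)$ satisfies*
$$P_f\Big\{\|\tilde f^{(d+\nu)}-f^{(d+\nu)}\|_{L^p(\Omega)}\ge c\Big(\frac{\ln n}n\Big)^{\frac12(1+\frac1p-\nu)}\Big\}\ge1-(t+1)n^{-a/4}.$$

**Remark 1.1** Thus $\tilde f^{(d+1)}$ is inconsistent in sup-norm, and $\tilde f^{(d+2)}$ is inconsistent in every $L^p$, $p\ge1$. Moreover, for large $\lambda$, no sequence of estimators obeys (1.1) on $\mathcal F\cap C^{m}(\mathbb R)$ at two orders $d<m\le t$, whatever fixed constants replace $5$. Indeed, $P_jf^{(m)}\to f^{(m)}$ uniformly. So (1.1) and Lemma 2.1, both at order $m$, would make $\tilde f^{(m)}$ consistent in sup-norm.

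We next construct smooth members of $\mathcal O_n(C)$. Fix $\sigma\in C^\infty(\mathbb R)$ with $\sigma(y)=0$ for $|y|\le2$ and $\sigma(y)=y$ for $|y|\ge3$. For $0\le j<J_n$, put
$$\kappa_j=4\tau_{j+1},\qquad\sigma_j(y)=\kappa_j\sigma(y/\kappa_j),\qquad\hat D_j=\hat g_{j+1}-\hat g_j=\sum_k\hat b_{jk}\psi(2^j\cdot-k).$$
The last expansion holds because the two-scale relation gives $\hat g_j=P_j\hat g_{j+1}$. We threshold the *values* of $\hat D_j$, and then restore the vanishing moments that this destroys.

1. Call a cell $I$ of level $j$ *active* if $\max_I|\hat D_j|>2\kappa_j$. Call it *near* if its index differs by at most $L$ from that of an active cell.

2. The translates of $\psi$, restricted to $[0,1]$, span a finite-dimensional space. Hence $\max_I|\hat D_j'|\le\mu2^j\max_I|\hat D_j|$ for a constant $\mu\ge1$. Each active cell $I$ therefore contains an interval $I^\circ$ of length $2^{-j}/(2\mu)$ on which $|\hat D_j|>\kappa_j$. We take one that has the leftmost maximizer of $|\hat D_j|$ as an endpoint, extending to the right if possible.

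3. Call $k$ *retained* if $[k2^{-j},(k+L)2^{-j}]$ contains an active cell. Put
$$H_j=\sum_{k\text{ retained}}\hat b_{jk}\psi(2^j\cdot-k),\qquad R_j=\sigma_j(\hat D_j)-H_j.$$

4. For a near cell $I$, let $I_1$ be the closest active cell, taking the left one in a tie. Rescale a fixed nonzero $C^\infty$ bump $w\ge0$ to $I_1^\circ$. Let $c_I$ be this bump times the unique polynomial of degree at most $d$ for which $R_j1_I-c_I$ is orthogonal to all polynomials of degree at most $d$.

For a starting level $\ell\in\mathcal H$, define
$$U_j=\sigma_j(\hat D_j)-\sum_{I\text{ near}}c_I,\qquad\tilde f_{n,\ell}=\mathcal I^d\Big(\hat g_\ell+\sum_{j=\ell}^{J_n-1}U_j\Big).\tag{1.3}$$
This estimator may take negative values. The estimator $\tilde f_{n,0}$ does not depend on $\beta$, $r$ or $q$.

The usual exponent for the derivative of order $m$ is
$$\theta_m=\min\Big\{\frac{\beta-m}{2\beta+1},\ \frac{\beta-m-1/r+1/p}{2\beta+1-2/r}\Big\}.$$
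Without the constraint (1.2), and for $\beta-1/r>m$, the minimax $L^p$-rate for $f^{(m)}$ is $n^{-\theta_m}$ up to logarithms [5, 16].

**Theorem 1.2** *The estimator $\tilde f_{n,\ell}$ lies in $C^{d+t}(\mathbb R)$, has compact support and integrates to one. There is a constant $C_0\ge1$, depending only on $d,\varphi,\sigma,w$, such that for all $f\in\mathcal F$ and $x\in\mathbb R$,*
$$|\tilde f_{n,\ell}^{(d)}(x)-f^{(d)}(x)|\le C_0\{\mathfrak M(x,f)+\aleph_n(x)+\tau_\ell\}.\tag{1.4}$$
*In particular, $\tilde f_{n,\ell}\in\mathcal O_n(2C_02^{\ell(d+1/2)})$. Furthermore, let $0\le m\le d$.*

(i) *For $d<\beta<d+t$,*
$$\sup_{x\in\Omega}\sup_{f\in H^\beta(\Omega,M)}E|\tilde f_{n,0}^{(m)}(x)-f^{(m)}(x)|^p\lesssim\Big(\frac{\ln n}n\Big)^{\frac{p(\beta-m)}{2\beta+1}}.$$

(ii) *For $d+1/r<\beta<d+t$,*
$$\sup_{f\in B^\beta_{r,q}(M)}E\|\tilde f_{n,0}^{(m)}-f^{(m)}\|_p^p\lesssim\Big(\frac{\ln n}n\Big)^{p\theta_m},$$
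*with an additional factor $(\ln n)^p$ if the two terms defining $\theta_m$ are equal.*

The oracle inequality is thus compatible with integration. The next two theorems give the cost of one differentiation.

**Theorem 1.3** *Let $d+1<\beta<d+t$. There is $c>0$ such that, uniformly for $2C_0\le C\le c(n/\ln n)^{\frac{2d+1}{4\beta+2}}$,*
$$\inf_{\tilde f\in\mathcal O_n(C)}\sup_{x\in\Omega}\sup_{f\in H^\beta(\Omega,M)}E|\tilde f^{(d+1)}(x)-f^{(d+1)}(x)|^p\sim C^{-\frac{2p(\beta-d-1)}{2d+1}}.$$

**Remark 1.2** In this range the order of the risk does not depend on $n$. It reaches the usual adaptive order $(\ln n/n)^{p(\beta-d-1)/(2\beta+1)}$ only at the upper end, where the oracle constant grows polynomially in $n$.

**Theorem 1.4** *Let $r,q\in[1,\infty]$ and $d+1+1/r<\beta<d+t$, and fix $C\ge2C_0$. Put*
$$\theta=\min\Big\{\frac{\beta-d-1}{2\beta+1},\ \frac{\beta-d-1-1/r+1/p}{2\beta+1-2/r},\ \frac1{2p}\Big\}.$$
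*If exactly one term attains the minimum, then*
$$\inf_{\tilde f\in\mathcal O_n(C)}\sup_{f\in B^\beta_{r,q}(M)}E\|\tilde f^{(d+1)}-f^{(d+1)}\|_p^p\sim\Big(\frac{\ln n}n\Big)^{p\theta},$$
*and $\tilde f_{n,0}$ attains this order. In a tie, the lower bound still holds, and the upper bound holds with an additional factor $(\ln n)^p$.*

**Remark 1.3** The third term defines a new zone, in which extra smoothness is of no use. For fixed $\beta$ and $r$, it is the smallest term for all large $p$. For example, let $d=0$, $p=2$ and $r=\infty$. When $\beta>5/2$, the best mean integrated squared error of $\tilde f'$ is of order $(\ln n/n)^{1/2}$, whereas $n^{-2(\beta-1)/(2\beta+1)}$ is possible without the oracle inequality. We do not determine the power of the logarithm in the ties.

**Remark 1.4** The obstruction persists in two other settings. Both claims are proved at the end of Section 3.

(a) Replace (1.2) by $E_f|\tilde f^{(d)}(x)-f^{(d)}(x)|\le C\mathfrak M(x,f)$ for all $x$ and $f\in\mathcal F$, with $C$ fixed. Then the risk in Theorem 1.3 is at least a negative power of $\ln n$. The risk in Theorem 1.4 is at least $n^{-1/2}$ times a power of $\ln n$.

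(b) Let $d=0$, and define $\mathfrak M$ with $2^jK(2^j\cdot)*f$ in place of $P_jf$. Here $K$ is any bounded even kernel supported in $[-1,1]$ with $\int K=1$. Then Theorem 1.1 holds with $f\in C^\infty(\mathbb R)$.

## 2 Some Lemmas and Propositions

We start with the stochastic error.

**Bernstein's inequality** [11]. *If $Y_1,\dots,Y_n$ are i.i.d. and centred, with $EY_1^2\le v$ and $|Y_1|\le b$, then for $\epsilon>0$,*
$$P\Big\{\Big|\frac1n\sum_iY_i\Big|\ge\epsilon\Big\}\le2\exp\Big\{-\frac{n\epsilon^2}{2(v+b\epsilon/3)}\Big\}.$$

**Lemma 2.1** *Let $\mathcal E_n=\{\|\hat g_j-P_jg\|_\infty\le\tau_j\text{ for all }j\in\mathcal H\}$. If $\lambda$ is large enough in terms of $a,p,M,d,\varphi$, then $P_f(\mathcal E_n^c)\le n^{-\max\{a,3p\}}$ for all $f\in\mathcal F$.*

*Proof* Up to sign, $2^{j/2}\hat\alpha_{jk}$ is the mean of the variables $2^{j(d+1)}\varphi^{(d)}(2^jX_i-k)$. They have variance $\lesssim M2^{j(2d+1)}$ and modulus $\lesssim2^{j(d+1)}$. For $j\in\mathcal H$, we have $2^{j(d+1)}\tau_j\le\sqrt\lambda\,2^{j(2d+1)}$. Bernstein's inequality gives
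$$P_f\Big\{2^{j/2}|\hat\alpha_{jk}-E\hat\alpha_{jk}|>\frac{\tau_j}{L\|\varphi\|_\infty}\Big\}\le2\exp\Big\{-\frac{c\lambda\ln n}{M+\sqrt\lambda}\Big\}.$$
Only $O(n)$ pairs $(j,k)$ contribute, and at most $L$ translates of $\varphi$ are nonzero at any point. A union bound finishes the proof. □

The next lemma provides a wavelet detail with a simple zero. It is related to the local linear independence of scaling functions [12], but has a short direct proof.

**Lemma 2.2** *There are $G,\omega\in W_0\cap C^t(\mathbb R)$, supported in $[-L,L]$, with $G(0)=0$, $G'(0)=1$ and $\omega(0)=1$.*

*Proof* The functional $\Lambda v=\alpha v(0)+\alpha'v'(0)$ vanishes on $\psi(\cdot-k)$ unless $-L<k<0$. It therefore suffices to prove that if $\Lambda$ vanishes on every $\psi(\cdot-k)$, then $\alpha=\alpha'=0$.

Put $y_l=\Lambda[\varphi(2\cdot-l)]$ and $z_k=\Lambda[\varphi(\cdot-k)]$. Both sequences vanish outside the open interval $(-L,0)$. The function $\varphi(2\cdot-l)$ equals $\frac12\sum_kh_{l-2k}\varphi(\cdot-k)$ plus a finite combination of translates of $\psi$. Hence
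$$y_l=\tfrac12\sum_kh_{l-2k}z_k.$$
Suppose that $z\neq0$, and let $k_-\le k_+$ be the extreme points of its support. Since $h_0h_L\ne0$, both $y_{2k_-}$ and $y_{2k_++L}$ are nonzero. These indices differ by at least $L$, which is impossible.

So $z=0$. The translates of $\varphi$ reproduce $1$ and $x$, and therefore $\alpha=\alpha'=0$. □

The upper bounds need a matching estimate for the damage done by thresholding values. Estimates of this type, and the critical index $1+1/p$ in Theorem 1.1, are familiar from the theory of composition operators on Sobolev spaces [1].

**Lemma 2.3** *Let $v\in C^t[0,1]$ with $\max_{1\le i\le t}\|v^{(i)}\|_\infty\le A$. If $p-1\le u\le p$ and $u>p/t$, then for all $\tau>0$,*
$$\int_0^1|v'|^p1_{\{|v|\le\tau\}}\lesssim\tau^{p-u}A^u.$$

*Proof* The case $u=p$ is trivial. Otherwise put $\bar p=p/(p-u)$. Then $\bar p\ge p$ and $\bar p-1>1/(t-1)$.

Let $0<S\le A$. Divide $[0,1]$ into $O((A/S)^{1/(t-1)})$ intervals of length at most $(S/4A)^{1/(t-1)}$. On each of them, a Taylor polynomial $Q$ of degree at most $t-2$ satisfies $|v'-Q|\le S/4$.

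Within such an interval, $\{|v'|>S\}$ is contained in $\{|Q|>3S/4\}$, which has at most $2t$ components. On each component $|v'|>S/2$, so $v$ is monotone. The integral of $|v'|1_{\{|v|\le\tau\}}$ over the component is then at most $2\tau$. It follows that
$$\int_{\{S<|v'|\le2S\}}|v'|^{\bar p}1_{\{|v|\le\tau\}}\lesssim\tau S^{\bar p-1}(A/S)^{1/(t-1)}.$$
Summing over $S=2^{-i}A$, $i\ge1$, gives $\int_0^1|v'|^{\bar p}1_{\{|v|\le\tau\}}\lesssim\tau A^{\bar p-1}$. Hölder's inequality now bounds the required integral by a multiple of $(\tau A^{\bar p-1})^{p/\bar p}=\tau^{p-u}A^u$. □

We now build the terraces. Fix $j_*$ with $L2^{-j_*}\le\rho$. Fix $y_0\in(0,1]$ such that $1/2\le G'\le3/2$ and $\omega\ge1/2$ on $[0,y_0]$. By the vanishing moments, $F_1=\mathcal I^dG$ and $F_2=\mathcal I^d\omega$ are supported in $[-L,L]$ and have integral zero.

Let $J\ge j_*$ be large enough for some multiple $k$ of $2L$ to satisfy $[(k-L)2^{-J},(k+L)2^{-J}]\subset\Omega$. Let $\mathcal K$ be a nonempty set of such multiples, and put
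$$f=f_0+A2^{-Jd}\sum_{k\in\mathcal K}F_1(2^J\cdot-k).\tag{2.1}$$
The bumps have disjoint interiors. For $d<\beta<d+t$, scaling and interpolation between $L^r$ and $W_r^{d+t}$ give
$$\|f-f_0\|_{B^\beta_{r,q}}\lesssim A2^{J(\beta-d)}(|\mathcal K|2^{-J})^{1/r}.\tag{2.2}$$
Likewise, the $\beta$-Hölder constant of $f-f_0$ is $\lesssim A2^{J(\beta-d)}$. Finally, put
$$\Delta=\frac{\sqrt{c_0}}{6\|F_2\|_2}\,2^{J(d+1/2)}\Big(\frac{\ln(1/\eta)}n\Big)^{1/2},\qquad\delta=\frac{2^{-J}\Delta}A,\qquad x_k=k2^{-J}.$$
The change of measure used below is the two-point argument of Lepski [13] and Brown and Low [2].

**Proposition 2.1** *There is $A_0>0$ with the following property. Let $\tilde f$ take values in $C^{d+1}(\mathbb R)$ and satisfy (1.2) with $\eta\le10^{-4}$. Suppose that*
$$A\le A_0,\qquad16C\tau_{j_*}\le\Delta\le y_0A.\tag{2.3}$$
*Then $f\in\mathcal F$, and for each $k\in\mathcal K$ the error $e=\tilde f^{(d)}-f^{(d)}$ satisfies*
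$$P_f\Big\{|e(x_k)|\le\frac\Delta{16},\ |e(x_k+\delta)|\ge\frac{7\Delta}{16}\Big\}\ge1-2\eta^{1/4}.\tag{2.4}$$
*Consequently,*
$$\sup_{x\in\Omega}E_f|e'(x)|^p\gtrsim(2^JA)^p,\qquad E_f\|e'\|_p^p\gtrsim|\mathcal K|\,\Delta\,(2^JA)^{p-1}.\tag{2.5}$$

*Proof* Put $y=\Delta/A\le y_0$ and $z=AG(y)/\omega(y)$, so that $0<z\le3\Delta\le3A$. Define
$$f_k=f-z2^{-Jd}F_2(2^J\cdot-k).$$
If $A_0$ is small, then $f,f_k\in\mathcal F$ and $f_k\ge c_0/2$ on $\Omega$. Both densities equal $f_0$ outside $\Omega$.

Let $g_0$ be the constant value of $f_0^{(d)}$ on $\Omega^+$. For $j\ge j_*$, we have $P_jf_0^{(d)}=g_0$ on $\Omega$. For $v\in W_J$, the projection $P_jv$ is $0$ when $j\le J$ and $v$ when $j>J$. So $P_jv(x)=v(x)$ for all $j$ whenever $v(x)=0$.

Now $f^{(d)}-f_0^{(d)}$ lies in $W_J$ and vanishes at $x_k$. By the choice of $z$, the function $f_k^{(d)}-f_0^{(d)}$ lies in $W_J$ and vanishes at $x_k+\delta$. Therefore
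$$f^{(d)}(x_k)=f_k^{(d)}(x_k+\delta)=g_0,\qquad\mathfrak M(x_k,f)\le\tau_{j_*},\qquad\mathfrak M(x_k+\delta,f_k)\le\tau_{j_*}.$$
By (1.2) and (2.3), $P_f\{|e(x_k)|>\Delta/16\}\le\eta$. For the same reason, the event
$$\mathcal A=\{|\tilde f^{(d)}(x_k+\delta)-g_0|>\Delta/16\}$$
has $P_{f_k}(\mathcal A)\le\eta$.

The definition of $\Delta$ gives
$$n\int\frac{(f-f_k)^2}{f_k}\le\frac{18n}{c_0}\Delta^22^{-J(2d+1)}\|F_2\|_2^2=\frac12\ln\frac1\eta.$$
Hence, by the Cauchy–Schwarz inequality,
$$P_f(\mathcal A)\le P_{f_k}(\mathcal A)^{1/2}\Big(1+\int\frac{(f-f_k)^2}{f_k}\Big)^{n/2}\le\eta^{1/4}.$$
Since $f^{(d)}(x_k+\delta)-g_0=AG(y)\ge\Delta/2$, we obtain (2.4).

On the event in (2.4), $\int_{x_k}^{x_k+\delta}|e'|\ge\Delta/4$. Jensen's inequality and $\Delta/\delta=2^JA$ give
$$E_f\int_{x_k}^{x_k+\delta}|e'|^p\ge\frac\delta2\Big(\frac{2^JA}4\Big)^p.$$
Dividing by $\delta$ proves the first bound in (2.5). Summing over $k$ proves the second. □

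We turn to the estimator (1.3).

**Lemma 2.4** *For every sample and $0\le j<J_n$, the following hold, with constants depending only on $d,\varphi,\sigma,w$.*

(i) *$U_j(x)=0$ whenever $|\hat D_j(x)|\le\kappa_j$.*

(ii) *$|\hat b_{jk}|\lesssim\tau_j$ if $k$ is not retained, and*
$$\|R_j\|_\infty+\|c_I\|_\infty+2^{-j}\|c_I'\|_\infty+\|U_j-\hat D_j\|_\infty\lesssim\tau_j.$$

(iii) *Almost everywhere,*
$$U_j=H_j+\sum_{I\text{ near}}(R_j1_I-c_I).\tag{2.6}$$
*Each wavelet in $H_j$, and each term $R_j1_I-c_I$, is orthogonal to polynomials of degree at most $d$. Each is supported in a union of at most $L+1$ consecutive near cells.*

*Proof* Every $c_I$ is supported where $|\hat D_j|>\kappa_j$. This gives (i).

If $k$ is not retained, then $|\hat D_j|\le2\kappa_j$ on the support of $\psi(2^j\cdot-k)$. Hence $|\hat b_{jk}|\le2\kappa_j\|\psi\|_1$ and $\|H_j-\hat D_j\|_\infty\lesssim\tau_j$. Since $|\sigma_j(y)-y|\lesssim\tau_j$, we get $\|R_j\|_\infty\lesssim\tau_j$.

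Rescale $I_1^\circ$ to $[0,1]$. The polynomial in $c_I$ then solves a linear system with a fixed invertible Gram matrix and a right-hand side of size $O(\tau_j)$. This gives the bounds on $c_I$. At most $2L+1$ of the $c_I$ overlap, which completes (ii).

Finally, $\sigma_j(\hat D_j)$ and $H_j$ both vanish on cells that are not near. This proves (2.6), and the rest of (iii) follows from the construction. □

To decompose the error, put
$$e_{-1}=\hat g_0-P_0g,\qquad e_j=\begin{cases}\hat D_j-D_j,&0\le j<\ell,\\U_j-D_j,&\ell\le j<J_n,\\-D_j,&j\ge J_n.\end{cases}$$
Write $e_j^{[m]}=\mathcal I^{d-m}e_j$ for $m\le d$, and $e_j^{[d+1]}=e_j'$. Then
$$\tilde f_{n,\ell}^{(m)}-f^{(m)}=\sum_{j\ge-1}e_j^{[m]}.\tag{2.7}$$
For $m\le d$, this follows from the uniform convergence of $P_jg$. For $m=d+1$, Lemma 1.1 justifies termwise differentiation, on $\Omega$ in Theorem 1.3 and on $\mathbb R$ in Theorem 1.4.

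**Proposition 2.2** *Let $0\le m\le d+1$. On $\mathcal E_n$,*
$$\Big\|\sum_{j<\ell}e_j^{[m]}\Big\|_\infty\lesssim2^{\ell(m-d)}\tau_\ell.\tag{2.8}$$
*Let $j\ge\ell$, and let $I$ be a cell of level $j$. If $j\geq J_n$, assume that $A_I\lesssim1$. Then, on $\mathcal E_n$ and for $x\in I$,*
$$|e_j^{[m]}(x)|\lesssim2^{j(m-d)}\min\{A_I,\tau_j\}+1_{\{m=d+1\}}|D_j'(x)|\,1_{\{|D_j(x)|\le16\tau_{j+1}\}}.\tag{2.9}$$

*Proof* We use the following fact repeatedly. Suppose that $v$ is supported in an interval of length $b$ and is orthogonal to polynomials of degree at most $d$. Then, for $i\le d$, the function $\mathcal I^iv$ is supported in the same interval and is bounded by $b^i\|v\|_\infty$.

Let $Q$ be a polynomial of degree at most $d$. Since $P_jQ=Q$,
$$\int Q\hat g_j=\frac{(-1)^d}n\sum_{i=1}^nQ^{(d)}(X_i),\tag{2.10}$$
and the right side is not random. So $e_{-1}$ is orthogonal to $Q$. It is also supported in a fixed interval, and its coefficients are $O(\tau_0)$ on $\mathcal E_n$. Hence $\|e_{-1}^{[m]}\|_\infty\lesssim\tau_0$.

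On $\mathcal E_n$, for $0\le j<J_n$,
$$\|\hat D_j-D_j\|_\infty\le\kappa_j/2,\qquad|\hat b_{jk}-b_{jk}|\lesssim\tau_j.\tag{2.11}$$
Thus $\|e_j^{[m]}\|_\infty\lesssim2^{j(m-d)}\tau_j=2^{j(m+1/2)}\tau_0$ for $0\le j<\ell$. Summation gives (2.8).

If $j\ge J_n$, then $|e_j^{[m]}|\lesssim2^{j(m-d)}A_I$ on $I$ and $\tau_j\gtrsim1$. This gives (2.9). Now let $\ell\le j<J_n$.

*Suppose that $I$ is not near.* By Lemma 2.4(iii), $U_j$ and its first $d$ primitives vanish on $I$. No wavelet whose support contains $I$ is retained. For these wavelets, Lemma 2.4(ii) and (2.11) give $|b_{jk}|\lesssim\min\{A_I,\tau_j\}$. Hence (2.9) holds.

*Suppose that $I$ is near.* By (2.11), $|D_j|$ exceeds $\kappa_j$ somewhere on an active cell within $L$ cells of $I$. So $A_I\gtrsim\tau_j$, and the minimum in (2.9) is of order $\tau_j$. By (2.6),
$$e_j=\sum_k(\hat b_{jk}1_{\{k\text{ retained}\}}-b_{jk})\psi(2^j\cdot-k)+\sum_{I'\text{ near}}(R_j1_{I'}-c_{I'}).$$
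Each term is $O(\tau_j)$, has the required vanishing moments, and is supported in an interval of length $O(2^{-j})$. These intervals have bounded overlap. This proves (2.9) for $m\le d$.

For $m=d+1$, write
$$e_j'=\sigma_j'(\hat D_j)(\hat D_j-D_j)'+(\sigma_j'(\hat D_j)-1)D_j'-\sum_{I'\text{ near}}c_{I'}'.$$
The first and third terms are $O(2^j\tau_j)$. The second is $O(|D_j'|)$, and it vanishes unless $|\hat D_j|\le3\kappa_j$. In that case $|D_j|\le4\kappa_j=16\tau_{j+1}$ by (2.11). □

It is enough to bound all risks on $\mathcal E_n$. Indeed, $\tilde f_{n,\ell}$ is supported in a fixed interval, and for $m\le d+1$ it always satisfies $\|\tilde f_{n,\ell}^{(m)}\|_\infty\lesssim2^{J_n(d+2)}\le n^2$. The targets are uniformly bounded on the sets where the risks are measured. By Lemma 2.1, $\mathcal E_n^c$ contributes $O(n^{-p})$ to each risk, which is negligible.

**Proposition 2.3** *Let $\ell=0$, $0\le m\le d+1$ and $\max\{d,m\}+1/r<\beta<d+t$. Put $\vartheta=\theta_m$ if $m\le d$, and $\vartheta=\theta$ if $m=d+1$. For $f\in B^\beta_{r,q}(M)$, on $\mathcal E_n$,*
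$$\|\tilde f_{n,0}^{(m)}-f^{(m)}\|_p\lesssim(\ln n/n)^{\vartheta},$$
*with an additional factor $\ln n$ if the minimum defining $\vartheta$ is tied.*

*Proof* By (2.8), $\|e_{-1}^{[m]}\|_p\lesssim\tau_0$, which is small enough.

Call $u\in(0,p]$ *admissible* if $m\le d$, or if $m=d+1$, $u\ge p-1$ and $u>p/t$. We integrate the $p$-th power of (2.9) over each cell. For the first term, use $\min\{A_I,\tau_j\}^p\le\tau_j^{p-u}A_I^u$. For the second, apply Lemma 2.3 to $v(y)=D_j((i+y)2^{-j})$, whose first $t$ derivatives are $O(A_I)$. Together with Lemma 1.1(ii), this gives, for admissible $u$ and all $j\ge0$,
$$\|e_j^{[m]}\|_p^p\lesssim2^{jp(m-d)}\tau_j^{p-u}\,2^{-j}\sum_IA_I^u\lesssim\tau_0^{p-u}2^{j\zeta(u)},\tag{2.12}$$
where
$$\zeta(u)=p(m+\tfrac12)-u(\beta+\tfrac12)+(u/r-1)_+ .$$

The function $\zeta$ is the maximum of two strictly decreasing affine functions. Its zero is $u_*=\max\{u_1,u_2\}\in(0,p)$, where
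$$u_1=\frac{p(2m+1)}{2\beta+1},\qquad u_2=\frac{p(2m+1)-2}{2\beta+1-2/r}.$$
A direct calculation gives $p-u_*=2p\theta_m$. When $m=d+1$, we also have $u_1>p/t$, because $2\beta+1<2d+2t+1\le(2d+3)t$. There are three cases.

(i) *Let $u_1\neq u_2$, and if $m=d+1$ let $u_*>p-1$.* For a small $\epsilon>0$, both $u_*\pm\epsilon$ are admissible, and $\zeta(u_*\pm\epsilon)=\mp s\epsilon$ with $s>0$. By (2.12),
$$\|e_j^{[m]}\|_p^p\lesssim\tau_0^{p-u_*}\min\{\tau_02^{js},(\tau_02^{js})^{-1}\}^\epsilon.$$
The $p$-th roots form two geometric series. Their sum is $O(\tau_0^{2\theta_m})$, and here $\vartheta=\theta_m$.

(ii) *Let $m=d+1$ and $u_*<p-1$.* Then $u=p-1$ is admissible and $\zeta(p-1)<0$. Hence $\sum_{j\ge0}\|e_j'\|_p\lesssim\tau_0^{1/p}$, and here $\vartheta=1/(2p)$.

(iii) *The remaining cases are exactly the ties.* In them $u_*$ is admissible and $\vartheta=\theta_m$. Taking $u=u_*$ for $j<J_n$ gives a contribution $O(\tau_0^{2\theta_m}\ln n)$. For $j\ge J_n$, take $u=p$. Since
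$$\zeta(p)\le-(\beta+\tfrac12-\tfrac1r)(p-u_*)\le-(d+\tfrac12)(p-u_*)$$
and $2^{-J_n(d+1/2)}\sim\tau_0$, these levels contribute $O(\tau_0^{2\theta_m})$.

In each case the claim follows from (2.7) and $\tau_0^2\sim\ln n/n$. □

## 3 Proofs of Theorems 1.1–1.4

Unless stated otherwise, $\eta=n^{-a}$, so that $\Delta\sim\tau_J$. The ratio $\Delta/\tau_{j_*}$ is then a constant multiple of $2^{J(d+1/2)}$ and does not depend on $n$.

*Proof of Theorem 1.1* Fix $J$ so large that $\Delta\ge16C\tau_{j_*}$. Fix $0<A\le A_0$ and $\mathcal K=\{k\}$. The density (2.1) is then independent of $n$, and
$$\Delta\sim\delta\sim(\ln n/n)^{1/2}.$$
In particular, (2.3) holds for large $n$.

Let $\Gamma\ge1$ be a constant to be chosen. Consider the nodes
$$z_0=x_k,\qquad z_1=x_k+\delta,\qquad z_i=x_k+i\Gamma\delta\quad(2\le i\le\nu),$$
which lie in $\Omega$ for large $n$. At levels above $J$, the bias of $f$ vanishes on $\Omega$. Hence $C\mathfrak M(z_i,f)\le C\tau_{J+1}\le C_1\Delta$, with $C_1$ independent of $n$ and $\Gamma$. By (1.2) and (2.4), with probability at least $1-(t+1)n^{-a/4}$,
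$$|e(z_0)|\le\frac\Delta{16},\qquad|e(z_1)|\ge\frac{7\Delta}{16},\qquad|e(z_i)|\le C_1\Delta\quad(i\ge2).$$

Consider the divided difference
$$e[z_0,\dots,z_\nu]=\sum_{i=0}^\nu\frac{e(z_i)}{\prod_{l\ne i}(z_i-z_l)},$$
and put $\Pi=\nu!\,\Gamma^{\nu-1}\delta^\nu$. The modulus of the denominator equals $\Pi$ for $i=0$. It is at most $\Pi$ for $i=1$, and at least $(\Gamma\delta)^\nu=\Gamma\Pi/\nu!$ for $i\ge2$. Taking $\Gamma=\max\{1,8t\,t!\,C_1\}$, we obtain
$$|e[z_0,\dots,z_\nu]|\ge\frac\Delta\Pi\Big(\frac7{16}-\frac1{16}-\frac18\Big)=\frac\Delta{4\Pi}.$$

The B-spline representation of divided differences [7] gives
$$|e[z_0,\dots,z_\nu]|\le\frac1{(\nu-1)!\,(z_\nu-z_0)}\int_{z_0}^{z_\nu}|e^{(\nu)}|.$$
Since $z_\nu-z_0\sim\delta$, Hölder's inequality yields
$$\|e^{(\nu)}\|_{L^p(\Omega)}\gtrsim\Delta\,\delta^{1/p-\nu}\sim(\ln n/n)^{\frac12(1+\frac1p-\nu)}.\qquad\square$$

*Proof of Theorem 1.2* The smoothness is clear from (1.3). By Lemma 2.4(iii) and (2.10), the moments of $\hat g_\ell+\sum_jU_j$ of order below $d$ vanish, and the moment of order $d$ equals $(-1)^dd!$. So $\tilde f_{n,\ell}$ has compact support and integral one.

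Fix $x$ and omit it from the notation. Let $j^*$ be the smallest $j\in\{\ell,\dots,J_n\}$ with $B_j^*+\aleph_n\le\tau_j$. If there is none, put $j^*=J_n$. For $j^*\le j<J_n$,
$$|\hat D_j|\le|\hat g_{j+1}-g|+|\hat g_j-g|\le2(B_{j^*}^*+\aleph_n)+\tau_j+\tau_{j+1}\le\kappa_j.$$
So $U_j(x)=0$ for these $j$, by Lemma 2.4(i). Lemma 2.4(ii) then gives
$$|\tilde f_{n,\ell}^{(d)}-g|\le|\hat g_{j^*}-g|+\sum_{\ell\le j<j^*}|U_j-\hat D_j|\lesssim B_{j^*}^*+\aleph_n+\tau_{j^*}.$$

We compare the right side with an arbitrary level $i\in\mathcal H$.

* Let $i\ge j^*$. Then $\tau_{j^*}\le\tau_i$, and either $B_{j^*}^*\le\tau_{j^*}$ or $i=j^*=J_n$.
* Let $i<j^*$. Then $B_{j^*}^*\le B_i^*$. Moreover, either $j^*=\ell$, or minimality gives $\tau_{j^*}=2^{d+1/2}\tau_{j^*-1}\le2^{d+1/2}(B_i^*+\aleph_n)$.

In both cases the error is $\lesssim B_i^*+\tau_i+\aleph_n+\tau_\ell$. This proves (1.4). On $\mathcal E_n$ we have $\aleph_n\equiv0$, and always $\tau_\ell\le2^{\ell(d+1/2)}\mathfrak M$. Hence $\tilde f_{n,\ell}\in\mathcal O_n(2C_02^{\ell(d+1/2)})$.

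For (i), Lemma 1.1(i) and Proposition 2.2 bound the error on $\Omega$, on the event $\mathcal E_n$, by a multiple of
$$\tau_0+\sum_{j\ge0}\min\{2^{-j(\beta-m)},2^{j(m+1/2)}\tau_0\}\lesssim\Big(\frac{\ln n}n\Big)^{\frac{\beta-m}{2\beta+1}}.$$
Here the sum is split at $2^j\sim(n/\ln n)^{1/(2\beta+1)}$. Part (ii) follows from Proposition 2.3. □

*Proof of Theorem 1.3* For the lower bound, take the smallest permitted $J$ with $\Delta\ge16C\tau_{j_*}$. Then $2^J\sim C^{2/(2d+1)}$. Take $|\mathcal K|=1$ and $A=\epsilon2^{-J(\beta-d)}$, with a small constant $\epsilon$, so that $f\in H^\beta(\Omega,M)$.

The condition $\Delta\le y_0A$ requires $2^{J(\beta+1/2)}(\ln n/n)^{1/2}$ to be below a constant. This follows from the assumed upper bound on $C$ when $c$ is small. By (2.5), the risk is at least of order
$$2^{-Jp(\beta-d-1)}\sim C^{-2p(\beta-d-1)/(2d+1)}.$$

For the upper bound, let $\ell$ be the largest integer with $2C_02^{\ell(d+1/2)}\le C$. Then
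$$2^\ell\sim C^{2/(2d+1)}\lesssim(n/\ln n)^{1/(2\beta+1)}.$$
Hence $\ell\in\mathcal H$ and $\tau_\ell\lesssim2^{-\ell(\beta-d)}$. By Theorem 1.2, $\tilde f_{n,\ell}\in\mathcal O_n(C)$.

For $m=d+1$, both terms in (2.9) are $O(2^jA_I)$. So, on $\mathcal E_n$ and for $x\in\Omega$,
$$|\tilde f_{n,\ell}^{(d+1)}(x)-f^{(d+1)}(x)|\lesssim2^\ell\tau_\ell+\sum_{j\ge\ell}2^{-j(\beta-d-1)}\lesssim2^{-\ell(\beta-d-1)}.$$
This matches the lower bound. □

*Proof of Theorem 1.4* The upper bounds follow from Proposition 2.3, since $\tilde f_{n,0}\in\mathcal O_n(2C_0)$.

For the lower bound, we apply the second inequality in (2.5) three times. In each case (2.2) shows that $f\in B^\beta_{r,q}(M)$ when the constant $\epsilon$ is small.

(i) Take $|\mathcal K|\sim2^J$ and $A=\epsilon2^{-J(\beta-d)}$, with the largest $J$ such that $\Delta\le y_0A$. Then $\Delta\sim A$ and $2^J\sim(n/\ln n)^{1/(2\beta+1)}$. Since $J\to\infty$, (2.3) holds for large $n$. The risk is at least of order
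$$(2^JA)^p\sim(\ln n/n)^{\frac{p(\beta-d-1)}{2\beta+1}}.$$

(ii) Take $|\mathcal K|=1$ and $A=\epsilon2^{-J(\beta-d-1/r)}$, again with the largest $J$ such that $\Delta\le y_0A$. Then $\Delta\sim A$ and $2^J\sim(n/\ln n)^{1/(2\beta+1-2/r)}$, and (2.3) holds. The risk is at least of order
$$2^{J(p-1)}A^p\sim(\ln n/n)^{\frac{p(\beta-d-1-1/r+1/p)}{2\beta+1-2/r}}.$$

(iii) Take $|\mathcal K|=1$, a fixed $J$ with $\Delta\ge16C\tau_{j_*}$, and $A=\epsilon2^{-J(\beta-d)}$. The risk is at least of order $\Delta\sim(\ln n/n)^{1/2}$.

The largest of these three bounds is $(\ln n/n)^{p\theta}$. □

*Proof of Remark 1.4* (a) Markov's inequality gives (1.2) with $\eta=10^{-4}$ and constant $10^4C$. The smallest $J$ with $\Delta\ge16\cdot10^4C\tau_{j_*}$ now satisfies $2^{J(2d+1)}\sim\ln n$, and $\Delta\sim(\ln n/n)^{1/2}$. Take $|\mathcal K|=1$ and $A=\epsilon2^{-J(\beta-d)}$. Then (2.3) holds for large $n$, and $2^JA\sim(\ln n)^{-(\beta-d-1)/(2d+1)}$. Both claims follow from (2.5).

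(b) Let $G\in C^\infty(\mathbb R)$ be odd, supported in $[-1,1]$, and equal to the identity near $0$. For a large fixed $J$ and a small fixed $A$, put
$$f_z=f_0+AG(2^J(\cdot-z)),\qquad f=f_{x_0}.$$
Define $\Delta$ and $\delta$ as before, with $\|G'\|_2$ in place of $\|F_2\|_2$.

Since $K$ is even, all biases of $f_z$ at levels $j\ge j_*$ vanish at $z$, for $z\in\{x_0,x_0+\delta\}$. For large $n$, we also have
$$f(x_0+\delta)-c_0=\Delta,\qquad\|f-f_{x_0+\delta}\|_2\le\Delta2^{-J/2}\|G'\|_2.$$
The proof of (2.4) therefore applies with $x_k=x_0$ and $f_k=f_{x_0+\delta}$.

Finally, $f$ is affine near $x_0$. Its biases thus vanish in a fixed neighbourhood of $x_0$ at all levels above a fixed one. This gives $C\mathfrak M(z_i,f)\le C_1\Delta$, and the divided-difference argument for Theorem 1.1 applies unchanged. □
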